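# When Is It Safe to Project a Target Network? Three Families of Constraint Sets and an Exact Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-timescale Q-learning can be kept bounded by projecting its target parameter onto a convex set, usually a Euclidean ball. We ask when this projection is harmless, given that the set contains the optimal value function $Q^*$. We answer the question for lookup tables, where the projection is the only possible cause of failure. A convex constraint can be imposed on blocks of the table in every Markov decision process if and only if it belongs to one of three explicit families. Two of these families contain projections that expand the maximum norm. The Euclidean ball belongs to none, and we find in closed form how much larger than $\|Q^*\|_2$ its radius must be, for every table size and discount factor. Below this radius the algorithm can miss $Q^*$ from the zero initialization. We also give examples in which it has no limit at all.

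## 1 Introduction

Q-learning (Watkins & Dayan, 1992) is usually implemented with two copies of the value function. An online copy is regressed on Bellman targets, and a slowly moving target copy supplies those targets (Mnih et al., 2015). The paper *Convergent Reinforcement Learning with Function Approximation: A Bilevel Optimization Perspective*, cited below as [BO], treats the two copies as the two variables of a bilevel problem. Its algorithm projects the target parameter $\omega$ onto a large ball and leaves the online parameter $\theta$ free.

The size of that ball is left unspecified. Moreover, Theorem 4.2 of [BO] allows a limit on the sphere at which the two copies disagree, with $\theta^*=\lambda\omega^*$ and $\lambda>1$. One might expect this to happen only when the ball excludes the solution. This leads to our question.

> If the constraint on the target is correct, in the sense that $Q^*$ satisfies it, can enforcing it prevent convergence to $Q^*$? For which constraints is this impossible?

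The difficulty is a mismatch of norms. The Bellman operator contracts the maximum norm, whereas the projection is nonexpansive in the Euclidean norm.

We make three contributions. First, we classify the convex constraints that can always be imposed on blocks of a table. Monotonicity, Lipschitz bounds and the nonnegative part of a ball are safe. Concavity, submodularity and the whole ball are not. Second, for a table with $N$ entries and discount $\gamma>2/(1+\sqrt N)$, we show that the critical radius of the ball is exactly
$$\frac{(2-\gamma)\sqrt N-2\sqrt{(1-\gamma)(N-1)}}{\gamma}\cdot\|Q^*\|_2 .$$
For smaller discounts it is $\|Q^*\|_2$. Third, we construct examples in which the radius is any prescribed multiple of $\|Q^*\|_2$ and the iterates oscillate forever.

**Related Work.** The closest results concern particular constraints. Kunnumkal & Topaloglu (2008) and Jiang & Powell (2015) prove convergence when monotonicity is enforced. Kunnumkal & Topaloglu (2010) project in the maximum norm, and Chen et al. (2022) combine a target network with truncation. The standard general sufficient condition is that the fitting step be nonexpansive in the maximum norm (Gordon, 1995). Gordon also observed that expansive fits can cause divergence, and Tsitsiklis & Van Roy (1996) exhibit divergence for a subspace containing the solution. Our counterexamples develop that observation into a classification, which shows that nonexpansiveness is not necessary.

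Projection is known to be able to add boundary equilibria to a general stochastic approximation scheme (Kushner & Yin, 2003). For on-policy linear TD learning without a target, however, any ball containing the solution suffices (Bhandari et al., 2018). Averaged targets with linear features are analyzed by Lee & He (2019), Zhang et al. (2021) and Lee (2026). Zhang et al. use large balls together with ridge regularization. Piché et al. (2021) show that a target network can destabilize TD learning with function approximation. To our knowledge, neither the classification nor the critical radius has appeared before.

## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Inequalities, minima $\wedge$ and positive parts of vectors are taken coordinatewise. For a closed convex set $\mathcal X$, let $\Pi_{\mathcal X}$ be the Euclidean projection and $\mathcal N_{\mathcal X}(x)$ the outer normal cone at $x$. The tangent cone at $x$ is the closure of $\bigcup_{t>0}t(\mathcal X-x)$.

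Consider a finite Markov decision process (MDP) whose state-action pairs are labelled $1,\dots,N$. It has rewards $r\in\mathbb R^N$, transition kernel $P$ and discount $\gamma\in(0,1)$. The Bellman optimality operator is
$$(\mathcal Tx)_i=r_i+\gamma\sum_{s'}P(s'\mid i)\max_a x(s',a).$$
We abbreviate its fixed point $Q^*$ by $q$. Since $\mathcal T$ is monotone and $\mathcal T(x+c\mathbf 1)=\mathcal Tx+\gamma c\mathbf 1$, we have
$$\gamma\min_j(x-q)_j\le(\mathcal Tx-q)_i\le\gamma\max_j(x-q)_j .\tag{2.1}$$

A Markov reward process (MRP) is an MDP with one action per state, so that $\mathcal Tx=r+\gamma Px$. Our positive results hold for all MDPs, and our counterexamples are MRPs.

## 3 Projected Target Updates

We specialize Algorithm 1 of [BO] to the table $Q_\theta=\theta$, and we allow any nonempty compact convex set $\mathcal X\subset\mathbb R^N$.

---

**Algorithm 1** Tabular Q-learning with a projected target.

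Start from $\theta_0=\omega_0\in\mathcal X$. For $t=0,1,2,\dots$:

1. Draw a pair $i_t\sim\rho$ and a next state $s_t'\sim P(\cdot\mid i_t)$, independently of the past.
2. Set $\theta_{t+1}=\theta_t+\beta_t\,[r_{i_t}+\gamma\max_a\omega_t(s_t',a)-\theta_t(i_t)]\,\mathbf e_{i_t}$.
3. Set $\omega_{t+1}=\Pi_{\mathcal X}[(1-\alpha_t)\omega_t+\alpha_t\theta_t]$.

---

The following assumption is in force throughout.

**Assumption 3.1.** The distribution $\rho$ has full support. The deterministic stepsizes $\alpha_t,\beta_t\in(0,1]$ satisfy $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t\beta_t^2<\infty$ and $\alpha_t/\beta_t\to0$.

Put $\varepsilon=(\sum_t\beta_t^2)^{1/2}+\sup_t\alpha_t/\beta_t$. We say that an event holds *with high probability* if, for every fixed $\rho$, its probability tends to one as $\varepsilon\to0$. For instance, one may take $\alpha_t=(t+t_0)^{-1}$ and $\beta_t=(t+t_0)^{-2/3}$ with $t_0$ large.

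On the faster timescale, $\theta_t$ tracks $\mathcal T\omega_t$. On the slower one, $\omega_t$ follows the projected ODE
$$\dot x\in\mathcal Tx-x-\mathcal N_{\mathcal X}(x),\tag{3.1}$$
whose flow we denote by $\Phi_s$. Its rest points are the fixed points of the hard update $x\mapsto\Pi_{\mathcal X}\mathcal Tx$.

### 3.1 Structural Constraints

Prior knowledge often applies to many parts of a table. For example, the values may be concave in an inventory level for each value of a price. We therefore allow a constraint to be imposed on several disjoint blocks, with the remaining entries clipped to an interval.

**Definition 3.2.** A nonempty compact convex set $\mathcal C\subset\mathbb R^n$ is *safe* if the following holds for all $k\ge1$ and $l\ge0$. For every MDP with $Q^*\in\mathcal X=\mathcal C^k\times[-1,1]^l$, every initial point, and all $\rho,\alpha_t,\beta_t$ satisfying Assumption 3.1, both $\theta_t$ and $\omega_t$ converge almost surely to $Q^*$.

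The interval $[-1,1]$ is only a normalization. Our proofs work with any compact interval of positive length.

**Definition 3.3.** In each case below, any number of inequalities may be used, each with its own constant $c$.

(i) A set is of *octagonal type* (Miné, 2006) if it is defined by inequalities $\pm x_i\le c$ and $\pm x_i\pm x_j\le c$.

(ii) A set is of *packing type* if it is defined by inequalities $x_i\ge c$, $x_i-x_j\le c$, and $\langle w,x\rangle\le c$ with $w\ge0$.

(iii) A set $\mathcal C$ is of *covering type* if $-\mathcal C$ is of packing type.

Each family contains all boxes and is closed under products.

### 3.2 The Euclidean Ball

For $\mathcal X=\{x:\|x\|\le R\}$, the ODE (3.1) reads
$$\dot x=\mathcal Tx-x-\mu x,\tag{3.2}$$
where $\mu=0$ in the interior and $\mu=\langle x,\mathcal Tx-x\rangle_+/R^2$ on the sphere.

At a rest point $\omega^*$, the online table is $\theta^*=\mathcal T\omega^*=\lambda\omega^*$ with $\lambda=1+\mu$. Substituting $\omega^*=\theta^*/\lambda$ gives
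$$\theta^*_i=r_i+\frac\gamma\lambda\sum_{s'}P(s'\mid i)\max_a\theta^*(s',a).$$
Thus, in the boundary case of [BO], the online table solves the same MDP with the smaller discount $\gamma/\lambda$.

## 4 Main Results

We begin with the classification. All three theorems are proved in §A.

**Theorem 4.1.** A nonempty compact convex set is safe if and only if it is of octagonal, packing or covering type. More precisely:

(i) Suppose that $\mathcal X$ is of one of these types and contains $Q^*$. Then $\theta_t,\omega_t\to Q^*$ almost surely. Moreover, the hard updates $x_{t+1}=\Pi_{\mathcal X}\mathcal Tx_t$ satisfy
$$\|x_t-Q^*\|_\infty\le(1+t\sqrt N)\,\gamma^t\,\|x_0-Q^*\|_\infty .$$

(ii) Suppose that $\mathcal C$ is of none of these types, and let $\mathcal X=\mathcal C^2\times[-1,1]^2$. Then there is an MRP with $Q^*$ in the relative interior of $\mathcal X$ for which $\Pi_{\mathcal X}\mathcal T$ has a fixed point $x^\dagger\ne Q^*$. From every initial point near $x^\dagger$, we have $\omega_t\to x^\dagger$ with high probability.

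The three families are safe for two different reasons. An octagonal projection never increases the largest absolute error. A packing projection can greatly increase an underestimate, but it never increases the largest overestimate. The overestimates therefore die out, and once they are gone the projection stops amplifying the underestimates. The covering case is symmetric. Every other set can amplify errors in a way that the transitions of some MRP feed back.

We next turn to the ball. Define
$$\kappa(N,\gamma)=\begin{cases}1,&\gamma\le \dfrac{2}{1+\sqrt N},\\[3mm] \dfrac{(2-\gamma)\sqrt N-2\sqrt{(1-\gamma)(N-1)}}{\gamma},&\text{otherwise.}\end{cases}$$

**Theorem 4.2.** Fix $N$ and $\gamma$, and let $\mathcal X$ be the ball of radius $R>0$ about the origin.

(i) For every MDP with $R>\kappa(N,\gamma)\|Q^*\|$ and every initial point, $\theta_t,\omega_t\to Q^*$ almost surely.

(ii) For every $c$ with $1\le c<\kappa(N,\gamma)$, there is an MRP with $N$ states, discount $\gamma$ and $R=c\|Q^*\|$ that has the following property. Started from $\theta_0=\omega_0=0$, with high probability $\liminf_t\|\omega_t-Q^*\|>0$ and $\theta_t\not\to Q^*$.

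As $\gamma\to1$, the critical ratio tends to $\sqrt N$. The proof of (ii) rests on one strict inequality, which survives a small perturbation of $P$. The failure therefore also occurs for irreducible chains sampled on-policy, where projected TD learning without a target converges.

No extra radius is needed when the rewards have one sign.

**Corollary 4.3.** If $r\ge0$ and $\omega_0\ge0$, or if $r\le0$ and $\omega_0\le0$, then every radius $R\ge\|Q^*\|$ gives almost sure convergence to $Q^*$.

*Proof.* In the first case, $Q^*$ and all iterates are nonnegative. The run is then unchanged if the ball is replaced by its nonnegative part. This set is of packing type, since it equals $\{x\ge0:\langle w,x\rangle\le R\text{ for all unit }w\ge0\}$. The second case gives a set of covering type. Apply Theorem 4.1(i). ∎

Finally, a wrong limit is not the only way to fail.

**Theorem 4.4.** For every $R>0$ and $c\ge1$, there are an MRP with $R=c\|Q^*\|$ and an initial point such that, with high probability, neither $\theta_t$ nor $\omega_t$ converges when $\mathcal X$ is the ball of radius $R$.

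The iterates in this example are uniformly bounded. The run is thus unchanged if we take $Q_\theta(i)=\sigma(\theta_i)$, where $\sigma$ is the identity on a long interval. Choose $\sigma$ smooth and bounded, with a positive, bounded and Lipschitz derivative. This parametrization satisfies Assumption 4.1 of [BO]. Hence the convergence to a point asserted in Theorem 4.2 of [BO] requires a condition on the radius, and no universal multiple of $\|Q^*\|$ provides one.

## 5 Examples

**A loan.** Let state 1 be absorbing with reward $-(1-\gamma)$. Let every other state pay $\gamma$ and move to state 1. Then $Q^*=-\mathbf e_1$ has norm one.

Take $\gamma=0.99$ and $N=10001$. The vector $w=(-1,9,\dots,9)/11$ satisfies $\mathcal Tw=1.1\,w$ and $\|w\|>81$. By Step 3 of §A.3, the algorithm started at zero misses $Q^*$ with high probability when $R=81$. On the other hand, $\kappa(N,\gamma)\approx81.82$. So $R=82$ suffices for every MDP of this size and discount with $\|Q^*\|=1$.

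**Safe constraints.** Bounds, monotonicity in a partial order, Lipschitz conditions and state aggregation belong to all three families. They can be combined with the nonnegative part of any $\ell_p$ ball, which is of packing type.

Such projections can be far from nonexpansive. Consider the nonnegative part of the unit Euclidean ball, at the unit vector with first entry $1/\sqrt2$ and all other entries equal. The projection sends the infinitesimal displacement $\mathbf 1$ to a displacement with first entry $(1-\sqrt{N-1})/2$.

**Unsafe constraints.** Step 4 of §A.2 gives a quick test for sets with nonempty interior. Suppose that some boundary point has a unique normal, and that this normal has entries of both signs and is not a multiple of any $\mathbf e_i-\mathbf e_j$. Then the set is unsafe. This covers:

- concave sequences in a box, with normal $(1,-2,1)$;
- submodular arrays in a box, with normal $(1,-1,-1,1)$;
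- all $\ell_p$ balls with $1\le p<\infty$ in dimension at least three.

The same step shows that safety is not preserved by intersection. On the cube $[-1,1]^3$, each of the constraints $\sum_ix_i\le1$ and $\sum_ix_i\ge-1$ is safe, but the two together are unsafe.

## 6 Conclusion

A correct constraint on the target can make tabular Q-learning fail. We have classified the constraints that are always harmless on blocks of the table, and we have found the exact radius at which the Euclidean ball becomes harmless. The necessity part of the classification uses two blocks and lets the discount depend on the set. We do not classify the sets that are harmless for one fixed discount, or when imposed only once on the whole table.

## A Proofs of the Main Results

The letter $K$ denotes a finite constant that may change from line to line. It may depend on the MDP, $\mathcal X$ and $\rho$, but not on the stepsizes. The results we use from convex analysis are stated in §B.

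### A.1 Approximation by the ODE

We first give a form of the ODE method (Benaïm, 1999) that covers both convergence and trapping. Let $\bar\omega(\cdot)$ be the piecewise linear path that equals $\omega_t$ at time $\sum_{j<t}\alpha_j$. Define
$$\mathcal E(a)=\sup_{0\le s\le1}\|\bar\omega(a+s)-\Phi_s(\bar\omega(a))\|,\qquad F_h(x)=\Pi_{\mathcal X}[x+h(\mathcal Tx-x)].$$
Let $\Lambda$ be the set of limit points of $\{\omega_t\}$, which is nonempty and compact.

**Lemma A.1.**

(i) Almost surely, $\theta_t-\mathcal T\omega_t\to0$, $\mathcal E(a)\to0$ as $a\to\infty$, and $\Phi_s(\Lambda)=\Lambda$ for all $s\ge0$.

(ii) $\mathbb E[\sup_a\mathcal E(a)^2]\le K\varepsilon$.

(iii) $\Phi_s(x)=\lim_{j\to\infty}(F_{s/j})^j(x)$ for all $x\in\mathcal X$ and $s\ge0$.

(iv) If $\theta_t\to\theta$, then $\omega_t\to\Pi_{\mathcal X}\theta$.

*Proof.* **Step 1. Faster timescale.** Each update of $\theta_t$ is a convex combination with a bounded target. Hence $\|\theta_t\|\le K$ and $\|\omega_{t+1}-\omega_t\|\le K\alpha_t$. The error $\xi_t=\theta_t-\mathcal T\omega_t$ satisfies
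$$\xi_{t+1}(i)=(1-\rho_i\beta_t)\xi_t(i)+\beta_t\Delta_t(i)+O(\alpha_t),$$
where $\Delta_t$ is a bounded martingale difference.

Let $W_t=\sum_{j\ge t}\beta_j\Delta_j$. Martingale convergence gives $W_t\to0$ almost surely, and Doob's inequality gives $\mathbb E\sup_t\|W_t\|\le K\varepsilon$. The sequence $\xi'_t=\xi_t+W_t$ obeys
$$\xi'_{t+1}(i)=(1-\rho_i\beta_t)\xi'_t(i)+\rho_i\beta_tW_t(i)+O(\alpha_t).$$
Consequently, for $t\ge t_0$,
$$\|\xi_t\|\le K\prod_{j=t_0}^{t-1}(1-\rho_{\min}\beta_j)+K\sup_{j\ge t_0}\big(\|W_j\|+\alpha_j/\beta_j\big).\tag{A.1}$$
Letting $t\to\infty$ and then $t_0\to\infty$ shows that $\xi_t\to0$.

**Step 2. Slower timescale.** On its $t$-th linear piece, $\bar\omega$ has velocity $\mathcal T\omega_t-\omega_t+\xi_t-n_t$, where $n_t\in\mathcal N_{\mathcal X}(\omega_{t+1})$ and $\|n_t\|\le K$. A solution $x$ of (3.1) has velocity $\mathcal Tx-x-n$, where $n\in\mathcal N_{\mathcal X}(x)$. By the definition of the normal cone,
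$$\langle\bar\omega-x,n\rangle\le0,\qquad\langle x-\bar\omega,n_t\rangle\le\langle\omega_{t+1}-\bar\omega,n_t\rangle\le K\alpha_t .$$
Since $\mathcal T$ is Lipschitz and $\mathcal X$ is bounded,
$$\tfrac{d}{ds}\|\bar\omega-x\|^2\le K\|\bar\omega-x\|^2+K(\alpha_t+\|\xi_t\|).$$
Let $t(s)$ be the index of the piece containing $s$. Gronwall's inequality yields
$$\mathcal E(a)^2\le K\int_a^{a+1}\big(\alpha_{t(s)}+\|\xi_{t(s)}\|\big)\,ds.\tag{A.2}$$

Thus $\mathcal E(a)\to0$. Suppose that $\bar\omega(a_j)\to x$ with $a_j\to\infty$, and let $s\le1$. Then $\bar\omega(a_j+s)\to\Phi_s(x)$, and every limit point $x'$ of $\bar\omega(a_j-s)$ satisfies $\Phi_s(x')=x$. This proves (i).

For (ii), insert (A.1) with $t_0=0$ into (A.2), and use
$$\sum_t\alpha_t\prod_{j<t}(1-\rho_{\min}\beta_j)\le\varepsilon\sum_t\beta_t\prod_{j<t}(1-\rho_{\min}\beta_j)\le\varepsilon/\rho_{\min}.$$
The same Gronwall estimate with $\xi_t=0$ and constant step $s/j$ gives (iii).

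For (iv), let $p=\Pi_{\mathcal X}\theta$. Then $p=\Pi_{\mathcal X}[(1-\alpha_t)p+\alpha_t\theta]$, so
$$\|\omega_{t+1}-p\|\le(1-\alpha_t)\|\omega_t-p\|+\alpha_t\|\theta_t-\theta\|.$$
Since $\sum_t\alpha_t=\infty$, we get $\omega_t\to p$. ∎

### A.2 Proof of Theorem 4.1

Step 1 proves (i), and Steps 2–4 prove (ii). The equivalence then follows because each family contains the boxes and is closed under products.

**Step 1. The three families are safe.** We use a truncation argument familiar from the theory of Dirichlet forms (Cipriani & Grillo, 2003). Write $\Pi=\Pi_{\mathcal X}$. Let $\psi$ be the projection of $\mathbb R$ onto a closed interval $I$ containing $0$, and put $\Psi(x)=q+\psi(x-q)$ coordinatewise. If $\Psi(v)=v$, then $\|\Psi(\Pi v)-v\|\le\|\Pi v-v\|$. Uniqueness of the nearest point gives
$$v-q\in I^N\ \text{ and }\ \Psi(\Pi v)\in\mathcal X\quad\Longrightarrow\quad\Pi v-q\in I^N.\tag{A.3}$$

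We have $\psi(0)=0$ and $\psi(a)-\psi(b)\le(a-b)_+$. So every inequality $\pm x_i\le c$ or $x_i-x_j\le c$ that holds at $q$ and at $x$ also holds at $\Psi(x)$. If $I$ is symmetric, then $\psi$ is odd, and the same is true of $\pm(x_i+x_j)\le c$. For octagonal $\mathcal X$, (A.3) therefore gives
$$\|\Pi v-q\|_\infty\le\|v-q\|_\infty\quad\text{for all }v.\tag{A.4}$$

Now let $\mathcal X$ be of packing type, and set $V_+(x)=\|(x-q)_+\|_\infty$. For $I=(-\infty,a]$ we have $\Psi(x)\le x$, so the inequalities $\langle w,x\rangle\le c$ with $w\ge0$ are also preserved. Hence
$$V_+(\Pi v)\le V_+(v)\quad\text{for all }v.\tag{A.5}$$
In particular, $v\le q$ implies $\Pi v\le q$. In that case $\Psi(\Pi v)\le q$ for every $I$, and so $\Psi(\Pi v)\in\mathcal X$. Thus (A.4) holds whenever $v\le q$.

By (2.1), for $h\in(0,1]$ the map $x\mapsto x+h(\mathcal Tx-x)$ multiplies both $\|x-q\|_\infty$ and $V_+(x)$ by at most $1-(1-\gamma)h$. Lemma A.1(iii) now gives
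$$\|\Phi_s(x)-q\|_\infty\le e^{-(1-\gamma)s}\|x-q\|_\infty .\tag{A.6}$$
This holds for all $x\in\mathcal X$ in the octagonal case, and for $x\le q$ in the packing case. In the packing case we also have $V_+(\Phi_s(x))\le e^{-(1-\gamma)s}V_+(x)$ for all $x\in\mathcal X$. Since $\Phi_s(\Lambda)=\Lambda$, this forces $x\le q$ on $\Lambda$.

In both cases, (A.6) and invariance give $\Lambda=\{q\}$. Then $\theta_t\to\mathcal Tq=q$ by Lemma A.1(i).

For hard updates, the octagonal case is immediate from (A.4). In the packing case, (A.5) gives $V_+(x_t)\le\gamma^tV_+(x_0)$. Comparing $\Pi\mathcal Tx_t$ with $\Pi(\mathcal Tx_t\wedge q)$ in the Euclidean norm gives
$$\|x_{t+1}-q\|_\infty\le\gamma\|x_t-q\|_\infty+\gamma\sqrt N\,V_+(x_t),$$
and the stated bound follows by induction. The covering case is identical, because (2.1) is symmetric under a change of sign.

**Step 2. Overshoots produce an attracting wrong point.** Let $M,m\ge0$. We say that $\mathcal C$ *overshoots upward at* $(M,m)$ if there are a tangent cone $\mathcal K$ of $\mathcal C$ and a vector $u\in[-m,M]^n$ such that some entry of $\Pi_{\mathcal K}u$ exceeds $M$. It *overshoots downward* if instead some entry is below $-m$. Consider three conditions:

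- (a) $\mathcal C$ overshoots in both directions at some $(M,m)$ with $M,m>0$, possibly with different $\mathcal K$ and $u$;
- (b) $\mathcal C$ overshoots upward at $(1,0)$;
- (c) $\mathcal C$ overshoots downward at $(0,1)$.

We show that each of them implies the conclusion of (ii).

Assume (a), and place the two overshoots in the two blocks of $\mathcal C^2$. Scale $M$, $m$ and the inputs by a small common factor. By Theorem B.2, we obtain $y\in\mathcal C^2$, $u\in[-m,M]^{2n}$ and indices $j,k$ such that $M,m<1$ and
$$d:=\Pi_{\mathcal C^2}(y+u)-y\quad\text{satisfies}\quad d_j>M,\qquad d_k<-m.$$
By continuity we may take $y$ in the relative interior. Choose $M'\in(M,1)$, $m'\in(m,1)$ and $\gamma<1$ such that
$$M\le\gamma M',\qquad m\le\gamma m',\qquad\gamma d_j>M',\qquad\gamma d_k<-m'.$$

Add two states $\oplus$ and $\ominus$, whose entries are clipped to $[-1,1]$. State $\oplus$ moves to $j$, and state $\ominus$ moves to $k$. Each state $i\le2n$ moves to $\oplus$ with probability $p_i$ and to $\ominus$ otherwise, where $p_i\in[0,1]$ solves
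$$u_i=\gamma\,[p_iM'-(1-p_i)m'].$$
Set $q=(y,\,1-M',\,-1+m')$ and $r=q-\gamma Pq$, so that $Q^*=q$. Let $x^\dagger=(y+d,1,-1)$. The block part of $\mathcal Tx^\dagger$ is $y+u$, its $\oplus$ entry exceeds $1$, and its $\ominus$ entry is below $-1$. Hence $\Pi_{\mathcal X}\mathcal Tx^\dagger=x^\dagger\ne q$.

Under (b), use the same construction with $m=m'=0$ and zero input in the second block. Drop the conditions on $d_k$, and make $\ominus$ absorbing with $q_\ominus=x^\dagger_\ominus=0$. Case (c) follows by applying (b) to $-\mathcal C$ and negating the rewards.

It remains to prove attraction. Write $x=(z,h)$ with $h\in[-1,1]^2$, and consider (3.1) near $x^\dagger=(z^\dagger,h^\dagger)$. A nonabsorbing entry of $h$ moves to its endpoint at a speed bounded below, and then stays there. An absorbing entry decays at rate $1-\gamma$. Hence, in a small neighborhood of $x^\dagger$,
$$\tfrac d{ds}\|h-h^\dagger\|_1\le-(1-\gamma)\|h-h^\dagger\|_1 .$$
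Since $y+u-z^\dagger\in\mathcal N_{\mathcal C^2}(z^\dagger)$, monotonicity of the normal cone gives
$$\tfrac d{ds}\|z-z^\dagger\|\le-\|z-z^\dagger\|+\sqrt{2n}\,\|h-h^\dagger\|_1 .$$
Therefore
$$V=\|z-z^\dagger\|+\frac{2\sqrt{2n}}{1-\gamma}\|h-h^\dagger\|_1$$
satisfies $\dot V\le-(1-\gamma)V/2$ on some set $\{V\le2v_0\}$ with $v_0>0$.

Suppose that $V(\omega_0)\le v_0$ and that $\sup_a\mathcal E(a)$ is small enough. By induction, $V(\bar\omega)\le v_0$ at integer times and $V(\bar\omega)\le2v_0$ at all times. Invariance then forces $\Lambda=\{x^\dagger\}$. By Lemma A.1(ii), this happens with high probability.

From now on we assume that (a), (b) and (c) all fail, and we show that $\mathcal C$ is of one of the three types.

**Step 3. The affine hull.** Let $L$ be the linear space parallel to the affine hull of $\mathcal C$, and let $H$ be the orthogonal projector onto $L$. We may assume $L\ne\{0\}$, since a point is octagonal. The space $L$ is the tangent cone at every relative interior point.

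If some row of $H$ had absolute sum greater than one, then the sign vector of that row and its negative would give (a) at $(1,1)$. Hence $\sum_j|H_{ij}|\le1$ for all $i$. For $v\in L$, it follows that
$$\sum_{i,j}|H_{ij}|\big(v_i-\operatorname{sgn}(H_{ij})v_j\big)^2\le2\|v\|^2-2\langle v,Hv\rangle=0 .$$

So on the support of any column of $H$, every $v\in L$ is a multiple of the sign vector of that column. Applying this to the columns themselves shows that each column is a multiple of its sign vector, and that two columns with overlapping supports are parallel. Thus $L$ has a basis of vectors $v_a\in\{0,\pm1\}^n$ with disjoint supports.

Normalize each $v_a$ to have an entry $+1$, at an index $i(a)$. Call $v_a$ *mixed* if it also has an entry $-1$. The affine hull is defined by equations $x_i=c$, $x_i-x_j=c$ and $x_i+x_j=c$. The last kind is needed only if some $v_a$ is mixed.

**Step 4. The supporting half-spaces.** By Theorem B.3, $\mathcal C$ is cut out of its affine hull by its supporting half-spaces at regular points. Let $\nu\in L$ be the outer normal at such a point, and put $w_a=\langle\nu,v_a\rangle$. We call $w$ a *regular normal*. On the affine hull, the half-space has the form $\sum_aw_ax_{i(a)}\le c$.

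The tangent cone at this point is $\{v\in L:\langle\nu,v\rangle\le0\}$. Projection onto it has the following property.

> (∗) If $u=\sum_au_av_a$ and $\sum_aw_au_a>0$, then the projection strictly lowers $u_a$ where $w_a>0$ and strictly raises $u_a$ where $w_a<0$.

Call $w$ *elementary* if it has one nonzero entry, or two nonzero entries of equal modulus. If all regular normals are elementary, then $\mathcal C$ is octagonal.

Otherwise, take a nonelementary $w$, and let $w_a$ be its nonzero entry of smallest modulus. Then $|w_a|<\sum_{b\ne a}|w_b|$. Replacing $\mathcal C$ by $-\mathcal C$ if necessary, assume $w_a>0$. Choose $M\in(0,1)$ with $w_a<M\sum_{b\ne a}|w_b|$, and set
$$u_a=-1,\qquad u_b=M\operatorname{sgn}w_b\quad(b\ne a).$$
By (∗), the projection lowers $u_a$ below $-1$. If $v_a$ were mixed, this would give (a) at $(1,1)$. So $v_a$ is not mixed, $u\in[-1,M]^n$, and $\mathcal C$ overshoots downward at $(M,1)$. Since (a) fails,
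$$\mathcal C\text{ does not overshoot upward at }(M,1).\tag{A.7}$$

It follows that no $v_b$ is mixed. Indeed, let $u$ equal $M$ on the positive entries of a mixed $v_b$, equal $-1$ on its negative entries, and vanish elsewhere. Then $Hu=tv_b$ with $t>M$, contrary to (A.7).

Now let $w'$ be any regular normal with a negative entry, and let $w'_j$ be its negative entry of smallest modulus. Set $u_b=-1$ at the other negative entries of $w'$, and $u_b=M$ everywhere else, including $b=j$. By (∗) and (A.7), we must have $\sum_bw'_bu_b\le0$. That is,
$$M\sum_{w'_b>0}w'_b+\sum_{b\ne j,\ w'_b<0}|w'_b|\le M|w'_j| .$$
Since $M<1$, there is no other negative entry. Moreover, the positive entries sum to at most $|w'_j|$.

Suppose that $0<w'_b<|w'_j|$ for some $b$. Take $u_b=u_j=-1$ and all other coefficients zero. By (∗), the projection lowers $u_b$ below $-1$, which gives (c). Hence $w'$ is a positive multiple of $-\mathbf e_j$ or of $\mathbf e_b-\mathbf e_j$.

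Every regular normal is therefore nonnegative or of one of these two forms, and no $v_a$ is mixed. So $\mathcal C$ is of packing type. If we replaced $\mathcal C$ by $-\mathcal C$, then the original set is of covering type. ∎

### A.3 Proof of Theorem 4.2

**Step 1. A planar extremal problem.** Let $k=\gamma\sqrt{N-1}$ and
$$A=\begin{pmatrix}1-\gamma&0\\-k&1\end{pmatrix}.$$
We claim that
$$\sup_{\mu\ge0}\|(A+\mu I)^{-1}A\|=\kappa(N,\gamma).\tag{A.8}$$

The relation $w=(A+\mu I)^{-1}Av$ means that $v=w+\mu A^{-1}w$. For fixed $w\ne0$, consider the minimum of $\|v\|/\|w\|$ over $\mu\ge0$. It is one if the angle between $w$ and $A^{-1}w$ is at most $\pi/2$, and it is the sine of that angle otherwise.

Let $\Theta$ be the largest angle between a vector $z$ and $Az$, which is the operator angle of Gustafson (1968). The supremum in (A.8) is then $1$ if $\Theta\le\pi/2$, and $1/\sin\Theta$ otherwise.

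Identifying $\mathbb R^2$ with $\mathbb C$, we have $2Az=(2-\gamma-\mathrm ik)z-(\gamma+\mathrm ik)\bar z$. Thus $2Az/z$ traces the circle with center $2-\gamma-\mathrm ik$ and radius $\gamma\sqrt N$. In particular, $\Theta>\pi/2$ exactly when $\gamma\sqrt N>2-\gamma$. The modulus $D$ of the center satisfies
$$D^2=\gamma^2N+4(1-\gamma)=(2-\gamma)^2N-4(1-\gamma)(N-1).$$
Drawing the tangents from the origin gives $\Theta=\arcsin(k/D)+\arcsin(\gamma\sqrt N/D)$. Hence
$$\sin\Theta=\frac{\gamma\big[(2-\gamma)\sqrt N+2\sqrt{(1-\gamma)(N-1)}\big]}{D^2}.$$
Factoring $D^2$ as a difference of squares proves (A.8).

**Step 2. Convergence above the critical radius.** Let $x\in\mathcal X$ with $x\ne q$, and let $v=\mathcal Tx-x-\mu x$ be the velocity in (3.2). Let $i$ be an index with $|x_i-q_i|=\|x-q\|_\infty=:\tau$, and let $\sigma=\operatorname{sgn}(x_i-q_i)$. We claim that $\sigma v_i<0$.

Suppose instead that $\sigma v_i\ge0$. By (2.1), $\sigma(\mathcal Tx-x)_i\le-(1-\gamma)\tau$, and so
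$$-\mu\sigma x_i\ge(1-\gamma)\tau>0 .$$
Thus $\mu>0$, which implies $\|x\|=R$ and $\langle x,v\rangle=0$. Moreover, $a:=-\sigma x_i$ is positive, $|q_i|=a+\tau$, and $\mu\ge\mu_0:=(1-\gamma)\tau/a$.

Let a prime denote deletion of the $i$-th entry. Since $x_iv_i\le0$, we have $\langle x',v'\rangle\ge0$. The Cauchy–Schwarz inequality and (2.1) give
$$(1+\mu)\|x'\|\le\|(\mathcal Tx)'\|\le\|q'\|+k\tau .$$
Hence $\|x'\|\le b:=(\|q'\|+k\tau)/(1+\mu_0)$. By the definitions of $\mu_0$ and $b$,
$$(A+\mu_0I)\begin{pmatrix}-a\\b\end{pmatrix}=A\begin{pmatrix}-a-\tau\\\|q'\|\end{pmatrix}.$$
The vector $(-a-\tau,\|q'\|)$ has norm $\|q\|$. So (A.8) yields $R\le\sqrt{a^2+b^2}\le\kappa(N,\gamma)\|q\|$, a contradiction.

Along every solution of (3.2), the function $\|x-q\|_\infty$ therefore has a negative derivative at almost every time at which $x\ne q$. Since $\Lambda$ is compact and $\Phi_1(\Lambda)=\Lambda$, the maximum of this function over $\Lambda$ must be zero. Lemma A.1(i) now gives (i).

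**Step 3. Trapping below the critical radius.** Let every state move to state 1, and put $G=I-\gamma P$. The plane with orthonormal basis $\mathbf e_1$ and $(\mathbf 1-\mathbf e_1)/\sqrt{N-1}$ is invariant under $G$, which acts on it as $A$. By (A.8), there are $\mu_0>0$ and $q$ with $\|q\|=R/c$ such that
$$w=(G+\mu_0I)^{-1}Gq\quad\text{satisfies}\quad\|w\|>R .$$
Take $r=Gq$. Then $Q^*=q$ and $\mathcal Tw=(1+\mu_0)w$, and (3.2) becomes
$$\dot x=(G+\mu_0I)(w-x)+(\mu_0-\mu)x .$$

Define $\ell(x)=\langle w,(G+\mu_0I)^{-1}x\rangle$ and $\delta=\|w\|(\|w\|-R)>0$. Along any solution in the ball,
$$\dot\ell=\langle w,w-x\rangle+(\mu_0-\mu)\ell\ge\delta+(\mu_0-\mu)\ell .$$
At the rest point $q$ we have $\mu=0$, so $\ell(q)\le-\delta/\mu_0<0$.

Since $\mu$ is bounded, there is $b_0\in(0,\delta/2]$ such that $\dot\ell\ge\delta/2$ whenever $|\ell|\le b_0$. Therefore $\ell(x)\ge-b_0$ implies
$$\ell(\Phi_1(x))\ge0\qquad\text{and}\qquad\ell(\Phi_s(x))\ge\min\{\ell(x),0\}\quad\text{for all }s\ge0 .$$

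Now start from $\omega_0=0$, and suppose that $\sup_a\mathcal E(a)$ is small enough. By induction, $\ell(\bar\omega(j+1))\ge-K\mathcal E(j)\ge-b_0$ for every integer $j\ge0$. Since $\mathcal E(j)\to0$, we obtain $\liminf_t\ell(\omega_t)\ge0>\ell(q)$. Parts (ii) and (iv) of Lemma A.1 complete the proof. ∎

### A.4 Proof of Theorem 4.4

By scaling the rewards and the initial point, we may take $R=1$. We build a stable affine vector field whose projected flow has a trapping region without rest points, and then realize it by an MRP. A matrix is called *stable* if its eigenvalues have negative real parts.

**Step 1. An annulus on the two-sphere.** Write $x=(y,b)\in\mathbb C\times\mathbb R$, and let $p=(0,1)$. For $\eta\in[0,1]$, define
$$B_\eta(y,b)=\big((\mathrm i+\eta)y-b,\ \operatorname{Re}y-b\big).$$
The characteristic polynomial of $B_0$ is $s^3+s^2+2s+1$, so $B_0$ is stable by the Routh–Hurwitz criterion. Fix $g>0$ such that $B_0+gI$ is stable.

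On the unit sphere, the radial component of $B_\eta(x-p)$ is
$$\nu=\operatorname{Re}y+b(1-b)+\eta(1-b^2).$$
Its tangential part generates the flow
$$\dot y=(\mathrm i+\eta-\nu)y+1-b,\qquad\dot b=(1-b)\big[\operatorname{Re}y+1-b^2-\eta b(1+b)\big].$$
Use the shifted stereographic coordinate $\zeta=y/(1-b)-\mathrm i$, and put $\chi=1-(1+\eta)b$. Substitution gives
$$\dot\zeta=\mathrm i\zeta+\chi(\zeta+\mathrm i),\qquad\tfrac12\tfrac d{ds}|\zeta|^2=\chi\,\big(|\zeta|^2+\operatorname{Im}\zeta\big).$$
For $|\zeta|>1$, the derivative of $|\zeta|$ thus has the sign of $\chi$. There is no rest point in this region, since one would require $\chi=0$ and then $\zeta=0$.

As $|\zeta|\to\infty$ we have $x\to p$. We can therefore make three choices, in this order:

1. Choose $a_1>1$ such that $|\nu|<g$ for $|\zeta|\ge a_1$ and all $\eta\in[0,1]$.
2. Choose $\eta>0$ so small that $B_\eta+gI$ is stable and $\chi>0$ on $|\zeta|=a_1$.
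3. Choose $a_2>a_1$ such that $\chi<0$ on $|\zeta|=a_2$.

Let $U_0=\{a_1\le|\zeta|\le a_2\}$. On $U_0$, the field $B_\eta(x-p)+gx$ points strictly out of the ball. Its tangential part has no zero in $U_0$ and points strictly into $U_0$ along both boundary circles.

**Step 2. Placing the solution inside the ball.** For $z=(x,h)\in\mathbb R^3\times\mathbb R$ and $\eta'\ge0$, define
$$f(z)=\Big((B_\eta+gI)x-(1-ch)B_\eta p,\ \ \eta'(1/c-h)\Big).$$
Let $U=\{z:\|z\|=1,\ x/\|x\|\in U_0,\ |h|\le h_0\}$.

First take $\eta'=0$. At $h=0$ we recover the field of Step 1. By continuity, for small $h_0>0$ the following hold on $U$: we have $\langle z,f(z)\rangle>0$, the tangential field has no zero, and it points strictly inward where $x/\|x\|\in\partial U_0$. It also points strictly inward where $|h|=h_0$, because there $\dot h=-\langle z,f(z)\rangle h$.

These strict conditions persist for a small $\eta'>0$, which we now fix. Then $f(z)=J(z-z^*)$, where $J$ is block triangular and stable, and $z^*=(0,1/c)$.

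Choose $\tau>0$ and $\gamma<1$ such that $S=I+\tau J$ has spectral radius less than $\gamma$. Let $\phi_s$ be the projected flow of $\tau f$ on the unit ball of $\mathbb R^4$. Solutions starting in $U$ remain in $U$, and $\phi_1(U)$ lies in the interior of $U$ relative to the sphere.

A solution starting sufficiently close to $U$ stays close to $U$ during $[0,1]$. Its norm grows at a rate bounded below until it reaches the sphere, and it then remains on the sphere. Hence $U$ has a closed neighborhood $U^+$ in the ball that contains no rest point and satisfies $\phi_1(U^+)\subset U$.

**Step 3. Realization by an MRP.** We use the invariant-polytope method from positive realization theory (Benvenuti & Farina, 2004). Let $\mathcal P$ be the convex hull of the vectors $\pm(S^\top/\gamma)^j\mathbf e_i$ for $j\ge0$ and $i\le4$. These vectors tend to zero as $j\to\infty$. So $\mathcal P$ is a polytope with the origin in its interior, and $S^\top\mathcal P\subset\gamma\mathcal P$.

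List the vertices of $\mathcal P$, and append further points of $\mathcal P$ to obtain $u_1,\dots,u_N$ with $\sum_iu_iu_i^\top=a^2I$ for some $a>0$. This is possible because the missing matrix is positive semidefinite for large $a$. Each of its rank-one terms $ww^\top$ is a sum of $j^2$ copies of $(w/j)(w/j)^\top$, and $w/j\in\mathcal P$ for large $j$.

Write $S^\top u_i=\gamma\sum_jP_{ij}u_j$ with $P$ stochastic. Let $E$ be the $N\times4$ matrix with rows $u_i^\top/a$. Then $E^\top E=I$ and $\gamma PE=ES$. Set $q=Ez^*$ and $r=q-\gamma Pq$. The resulting MRP satisfies
$$\|Q^*\|=1/c,\qquad\mathcal T(Ez)-Ez=\tau Ef(z),\qquad\Phi_s(Ez)=E\phi_s(z).$$

**Step 4. The stochastic iterates.** Consider the seminorm $\Gamma(x)=\min_z\|x-Ez\|_\infty$. Since $\mathcal T$ preserves the range of $E$, we have $\Gamma(\mathcal Tx)\le\gamma\Gamma(x)$. Projection onto the ball multiplies $x$ by a scalar in $(0,1]$, so it does not increase $\Gamma$. Lemma A.1(iii) gives
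$$\Gamma(\Phi_s(x))\le e^{-(1-\gamma)s}\Gamma(x).\tag{A.9}$$

Start from $\omega_0\in EU$. Put $\bar{\mathcal E}=\sup_a\mathcal E(a)$ and $z_j=E^\top\bar\omega(j)$. By (A.9) and a geometric sum, $\|\bar\omega(j)-Ez_j\|\le K\bar{\mathcal E}$ for all integers $j\ge0$. Lipschitz dependence on the initial point then gives $\|z_{j+1}-\phi_1(z_j)\|\le K\bar{\mathcal E}$. If $\bar{\mathcal E}$ is small enough, induction shows that $z_j\in U^+$ for all $j$. By Lemma A.1(ii), this happens with high probability.

Suppose that $\omega_t\to x$ on this event. By Lemma A.1(i), $x$ is a rest point, and (A.9) gives $\Gamma(x)=0$. Then $E^\top x$ is a rest point of $\phi$ in $U^+$, which is impossible. So $\omega_t$ does not converge, and by Lemma A.1(iv) neither does $\theta_t$. ∎

## B Background on Convex Analysis

**Theorem B.1** (Brezis, 1973, Chapter III). Let $\mathcal X\subset\mathbb R^N$ be nonempty, closed and convex, and let $f$ be $K$-Lipschitz. From each point of $\mathcal X$ there is a unique locally absolutely continuous solution of $\dot x\in f(x)-\mathcal N_{\mathcal X}(x)$ on $[0,\infty)$. At almost every time, $\dot x$ is the projection of $f(x)$ onto the tangent cone at $x$. Over a time $s$, the distance between two solutions grows by a factor of at most $e^{Ks}$.

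**Theorem B.2** (Zarantonello, 1971). Let $\mathcal C$ be closed and convex, and let $\mathcal K$ be its tangent cone at $y\in\mathcal C$. Then, for every $u$,
$$\lim_{t\downarrow0}\frac{\Pi_{\mathcal C}(y+tu)-y}{t}=\Pi_{\mathcal K}u .$$

**Theorem B.3** (Rockafellar, 1970, Theorem 18.8). Call a relative boundary point of a closed convex set *regular* if the set has exactly one supporting hyperplane there within its affine hull. Within that hull, the set is the intersection of its supporting half-spaces at regular points.
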